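\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}^*}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cB}{\overline{\mathbb{B}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}

\title{An Inexact Proximal Newton Method of Optimal Order\\ under Metric Subregularity Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an inexact proximal Newton method for minimizing the sum of a smooth nonconvex function and a convex function on \(\R^n\). Suppose that, near one cluster point, the Hessian is Lipschitz continuous and the KKT residual mapping is metrically \(q\)-subregular with \(q\in(1/2,1]\). Then the whole sequence converges with Q-order \(2q\). No second-order condition, Kurdyka--\L ojasiewicz inequality, semismoothness, or separation of stationary values is needed. In this generality the previous result required \(q>1\) and gave order \(q\). The global rate of the method is \(\mathcal{O}(k^{-1/2})\), and \(\mathcal{O}(k^{-2/3})\) when the Hessian is globally Lipschitz. We prove that no deterministic method improves the order \(2q\) or the threshold \(1/2\). Under a uniform error bound and in fixed dimension, the method reaches residual \(\epsilon\) with \(\mathcal{O}(\log(1/\epsilon))\) proximal operations if \(q=1\) and \(\mathcal{O}(\epsilon^{-n(1-q)})\) if \(q<1\). These counts are optimal among deterministic methods that evaluate the smooth term \(o(\log(1/\epsilon))\) times.
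\end{abstract}

\section{Introduction}\label{intro}
We study the composite problem
\begin{equation}\label{eq:ncp}
\min_{x\in\R^n}\varphi(x):=f(x)+g(x),
\end{equation}
in which \(f\) is a possibly nonconvex \(C^2\) function and \(g\) is a proper closed convex function with a computable proximal mapping \(\prox_g(u):=\arg\min_x\{g(x)+\frac12\|x-u\|^2\}\). The stationary set \(\cS:=\{x\mid 0\in\nabla f(x)+\partial g(x)\}\) consists of the zeros of the KKT residual mapping
\[
\cG(x):=x-\prox_g(x-\nabla f(x)).
\]

The proximal gradient method drives the smallest residual to zero at the rate \(\mathcal{O}(k^{-1/2})\)~\cite[Sec.~10.3]{B17}. Proximal Newton methods replace \(f\) by a quadratic model in order to converge superlinearly. They do so under strong convexity~\cite{LSS14}, or under local strong convexity~\cite{KL21}. When stationary points are not isolated, the usual substitute is the metric \(q\)-subregularity of \(\cG\) at a point \(\bar x\in\cS\):
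\begin{equation}\label{eq:eb}
\dist(x,\cS)\le\kappa\|\cG(x)\|^q\quad\text{for all }x\in\dom g\text{ near }\bar x.
\end{equation}
For convex \(f\), superlinear convergence under~\eqref{eq:eb} was proved by Yue et al.~\cite{YZS19} for \(q=1\) and by Mordukhovich et al.~\cite{MYZZ23} for \(q>1/2\).

For nonconvex \(f\) and \(q\le1\), the known results add further hypotheses. Liu et al.~\cite{LPWY24} and vom Dahl and Kanzow~\cite{DK24} need \(\nabla^2f(\bar x)\succeq0\) and \(q>(\sqrt5-1)/2\). Lee and Wright~\cite{LW26} obtain Q-superlinear convergence of \(\dist(x_k,\cS)\) for \(q>(\sqrt{33}-1)/8\), and of the residual for \(q>1/2\). They also need a positive semidefinite Hessian at the cluster points. Liu, Pan and Qian~\cite{LPQ23} reach order \(2q\) by cubic regularization, but with \(\cS\) in~\eqref{eq:eb} replaced by the set of stationary points \(x\) at which \(\nabla^2f(x)\) is positive semidefinite on \(\dom\partial g-x\). Alternatively, a Kurdyka--\L ojasiewicz (KL) inequality with exponent \(\theta<2/3\) gives order \(2/(3\theta)\)~\cite{QP22,LPQ23}. Fischer's framework~\cite{F02} for \(q=1\) needs no convexity. It is local, however, and assumes that a subproblem solution within \(\mathcal{O}(\dist(x_k,\cS))\) of \(x_k\) exists and is selected.

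The starting point of this paper is the theorem of Zhu~\cite[Th.~2]{Z24}, which uses none of these additional hypotheses. It states that an inexact proximal Newton method with global rate \(\mathcal{O}(k^{-1/2})\) converges with Q-order \(q\) if~\eqref{eq:eb} holds with \(q>1\) at every cluster point. This range of exponents is degenerate (see Remark~\ref{rem:scope}), so the question is what~\eqref{eq:eb} alone yields when \(q\le1\). We answer it under the standing assumption of~\cite{Z24}.

\begin{assumption}\label{ass:basic}
\begin{itemize}
\item[(i)] On an open set containing \(\dom g\), the function \(f\) is \(C^2\) and \(\nabla f\) is Lipschitz continuous with constant \(L>0\).
\item[(ii)] The function \(g\) is proper, closed and convex.
\item[(iii)] The starting point \(x_0\) lies in \(\dom g\), and \(\{x\mid\varphi(x)\le\varphi(x_0)\}\) is bounded.
\end{itemize}
\end{assumption}
By (i), \(f\) is bounded on bounded subsets of \(\dom g\). Hence, by (ii), the level set in (iii) is compact. Thus \(\varphi\) attains its minimum \(\varphi_*\) and \(\cS\ne\emptyset\). We put \(\Delta:=\varphi(x_0)-\varphi_*\), and write \(\B(x,r)\) and \(\cB(x,r)\) for open and closed balls.

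The contributions of the paper are the following.
\begin{enumerate}
\item[(a)] We construct a method whose iterates converge with Q-order \(2q\) whenever~\eqref{eq:eb} holds with \(q\in(1/2,1]\) at a single cluster point near which \(\nabla^2f\) is Lipschitz (Theorem~\ref{th:local}). In particular, ordinary metric subregularity gives Q-quadratic convergence. The only problem constant that the method uses is \(L\). It keeps the global rate \(\mathcal{O}(k^{-1/2})\), which becomes \(\mathcal{O}(k^{-2/3})\) for a Lipschitz Hessian (Theorem~\ref{th:global}).
\item[(b)] We show that no deterministic method guarantees an order above \(2q\), or superlinear convergence for \(q\le1/2\), even with complete knowledge of \(g\) (Theorem~\ref{th:order}).
\item[(c)] We determine the cost of the subproblems. Our method searches a lattice, at a cost that can be exponential in \(n\). In fixed dimension it uses \(\mathcal{O}(\log(1/\epsilon))\) proximal operations for \(q=1\) and \(\mathcal{O}(\epsilon^{-n(1-q)})\) for \(q<1\) (Theorem~\ref{th:upper}). For deterministic methods with \(o(\log(1/\epsilon))\) evaluations of \(f\), neither these rates nor exponential dependence on \(n\) can be avoided, even if strongly convex Newton subproblems are solved exactly at unit cost (Theorem~\ref{th:cost}).
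\end{enumerate}

Section~\ref{sec:method} describes the method and proves its global and local rates. Section~\ref{sec:known} bounds its total cost when the problem constants are known. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:con} concludes.

\section{Inexact proximal Newton method}\label{sec:method}
We first state the algorithm, and then analyze it globally and locally.

\subsection{The inexact proximal Newton method with residual halving}
For \(x\in\dom g\), define the Taylor model of \(f\) and its gradient error by
\[
f_x(y):=f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12(y-x)^\top\nabla^2f(x)(y-x),\qquad
E_x(y):=\nabla f(y)-\nabla f_x(y).
\]
The Hessian is neither shifted nor regularized. Let \(P:=\prox_{g/L}\). We measure stationarity of \(\varphi\) and of \(f_x+g\) through the normal maps~\cite{R92}
\[
F(u):=\nabla f(P(u))+L(u-P(u)),\qquad F_x(u):=\nabla f_x(P(u))+L(u-P(u)).
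\]
They satisfy \(F(u)=F_x(u)+E_x(P(u))\).

Let \(a_1=0,a_2,a_3,\dots\) list the lattice \(n^{-1/2}\mathbb{Z}^n\) in order of nondecreasing norm. Fix a \emph{budget}, that is, a nonincreasing function
\begin{equation}\label{eq:budget}
N:(0,1]\to[1,\infty)\quad\text{with}\quad N(r)=o(r^{-n/2})\ \text{ as }r\downarrow0.
\end{equation}
Two examples are
\[
N_1(r)=r^{-1/4},\qquad N_2(r)=\max\{1,\ r^{-n/2}/\log(e^2/r)\}.
\]

To \emph{evaluate at} a point means to compute \(f\), \(\nabla f\) and \(\nabla^2f\) there. The \emph{iterates} \(x_0,x_1,\dots\) are all the points at which the method evaluates, in chronological order and including rejected points. Thus \(k\) counts every access to \(f\). The method stops as soon as an iterate satisfies \(\|\cG(x_k)\|\le\epsilon_0\).

Each \emph{cycle} of Algorithm~\ref{alg:main} takes one descent step, and then attempts a \emph{run} of Newton steps (Algorithm~\ref{alg:run}). Each \emph{stage} of a run halves the bound on the model residual. If a run returns, its points are abandoned and the descent resumes.

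\begin{algorithm}[ht]
\caption{Inexact proximal Newton method with residual halving.}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE \(x_0\in\dom g\), \(L\), \(\epsilon_0\in[0,1]\), \(\sigma_0\ge0\), and a budget \(N\).
\STATE set \(z_0=x_0\), \(\tau=1\), \(t=1\), and evaluate at \(x_0\);
\FOR{\(\ell=1,2,\dots\)}
\STATE set \(x=y_0=z_{\ell-1}\), and for \(j=1,2,\dots\) compute
\[
v_j=y_{j-1}-\nabla f_x(y_{j-1})/L,\quad y_j=P(v_j),\quad s_j=\|y_j-y_{j-1}\|,\quad T_j=s_1+\dots+s_j,
\]
up to the first index \(J\) with \(Ls_J\le\max\{\tau T_J^2,t/4\}\);
\STATE evaluate at \(y_J\), and set \(D=\frac L2\sum_{j=1}^Js_j^2\);
\IF{\(\varphi(x)-\varphi(y_J)\ge\max\{D/2,\ \|F(v_J)\|^2/(20L)\}\)}
\STATE (accept) set \(w_\ell=v_J\);
\ELSE
\STATE (reject) set \(w_\ell=v_1\), double \(\tau\), and evaluate at \(y_1\);
\ENDIF
\STATE set \(z_\ell=P(w_\ell)\) and \(\rho_\ell=\|F(w_\ell)\|\); if \(\rho_\ell\le t\), set \(t=\rho_\ell/2\);
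\STATE if \(\rho_\ell\le1\), call Algorithm~\ref{alg:run} with \(u_0=w_\ell\) and \(\sigma=\sigma_0+\ell\);
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{A run of inexact Newton steps.}\label{alg:run}
\begin{algorithmic}[1]
\REQUIRE \(u_0\) and \(\sigma\). Put \(r_i=2^{-i}\|F(u_0)\|\) for \(i\ge0\), and \(\xi_0=p_0=P(u_0)\).
\FOR{\(i=0,1,\dots\)}
\STATE find the smallest \(j\le N(r_i)\) with \(\|F_{\xi_i}(u_i+\frac{r_i}{4L}a_j)\|\le r_{i+1}\); if there is none, \textbf{return};
\STATE set \(u_{i+1}=u_i+\frac{r_i}{4L}a_j\), \(p_{i+1}=P(u_{i+1})\), and \(\xi_{i+1}=\xi_i\);
\IF{\(r_{i+1}\le\max\{\sigma\|p_{i+1}-\xi_i\|^2,\ \epsilon_0/2\}\)}
\STATE evaluate at \(p_{i+1}\);
\STATE if \(\|E_{\xi_i}(p_{i+1})\|>r_{i+1}/8\), \textbf{return}; otherwise set \(\xi_{i+1}=p_{i+1}\);
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
The model center \(\xi_i\) is always the latest iterate. For \(\epsilon_0=0\), consecutive iterates of a run therefore satisfy
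\[
\dist\bigl(0,\nabla f_{x_k}(x_{k+1})+\partial g(x_{k+1})\bigr)\le\sigma\|x_{k+1}-x_k\|^2.
\]
Accuracy criteria of this form are used for regularized models in~\cite{BGMST17,LPQ23}. Preferring a nearby solution of the subproblem is an idea from~\cite{F02}, steps are accepted on the basis of the residual in~\cite{MYZZ23}, and returning to a stored point is the watchdog technique~\cite{CPLP82}. The ordered search selects a nearby approximate solution without knowing \(q\), \(\kappa\) or \(\dist(x_k,\cS)\), even if the model has no stationary point. The objective need not decrease during a run. Table~\ref{tab:comp} compares the resulting local theorem with earlier ones.
\end{remark}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\caption{Superlinear convergence under an error bound with exponent \(q\).}\label{tab:comp}
\begin{tabular}{|c|l|l|l|}\hline
Ref. & Additional hypothesis & Exponent & Conclusion\\\hline
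\cite{MYZZ23} & \(f\) convex & \(q>1/2\) & residual Q-superlinear\\\hline
\cite{LPWY24,DK24} & semidefinite Hessian & \(q>(\sqrt5-1)/2\) & Q-superlinear\\\hline
\cite{LW26} & semidefinite Hessian & \(q>(\sqrt{33}-1)/8\) & distance Q-superlinear\\
 & & \(q>1/2\) & residual Q-superlinear\\\hline
\cite{LPQ23} & bound to second-order points & \(q>1/2\) & iterates, Q-order \(2q\)\\\hline
\cite{Z24} & none & \(q>1\) & iterates, Q-order \(q\)\\\hline
Alg.~\ref{alg:main} & none & \(q>1/2\) & iterates, Q-order \(2q\)\\\hline
\end{tabular}
\end{table}

\subsection{Global convergence}
Assumption~\ref{ass:basic} is in force from now on. We begin with elementary facts about the normal map and the lattice.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] The maps \(F\) and \(F_x\) are \(2L\)-Lipschitz, and \(\|\cG(P(u))\|\le\|F(u)\|\) for all \(u\).
\item[(b)] For every \(u\) there is a zero \(u^\circ\) of \(F\) with \(\|u-u^\circ\|\le2\dist(P(u),\cS)+\|F(u)\|/L\).
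\item[(c)] Every point of \(\R^n\) is within \(1/2\) of some \(a_j\), and \(\|a_j\|^n\le j\le(5\|a_j\|+3)^n\) for all \(j\).
\end{itemize}
\end{lemma}
\begin{proof}
(a) Both \(P\) and \(I-P\) are nonexpansive, and \(\|\nabla^2f(x)\|\le L\). This gives the Lipschitz bounds. Let \(y=P(u)\) and \(v=L(u-y)\in\partial g(y)\). Then \(y=\prox_g(y+v)\), so \(\|\cG(y)\|\le\|v+\nabla f(y)\|=\|F(u)\|\).

(b) For \(z\in\cS\), the point \(u_z=z-\nabla f(z)/L\) satisfies \(P(u_z)=z\) and \(F(u_z)=0\). Moreover,
\[
u-u_z=y-z+\bigl(F(u)-\nabla f(y)+\nabla f(z)\bigr)/L .
\]
Take norms, take the infimum over \(z\), and use that \(F^{-1}(0)\) is closed.

(c) The cubes of side \(n^{-1/2}\) centered at the lattice points tile \(\R^n\) and have circumradius \(1/2\). For \(m=\lfloor j^{1/n}\rfloor\), the \((2m+1)^n\ge j\) points of \(n^{-1/2}\{-m,\dots,m\}^n\) have norm at most \(m\), so \(\|a_j\|\le m\). The first \(j\) cubes lie in a ball of radius \(\|a_j\|+1/2\). Since the unit ball has volume at most \((2\pi e/n)^{n/2}\le5^nn^{-n/2}\), the upper bound on \(j\) follows.
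\end{proof}

The next lemma describes the descent step. Here \(\tau\) and \(t\) denote the values at the beginning of the cycle.

\begin{lemma}\label{lem:descent}
\begin{itemize}
\item[(a)] In every cycle, \(J\le1+4L^2/t\) and
\begin{equation}\label{eq:dec}
\varphi(z_{\ell-1})-\varphi(z_\ell)\ge\rho_\ell^2/(20L).
\end{equation}
A rejected point \(y_J\) satisfies \(\|y_J-z_{\ell-1}\|\le3L/\tau\).
\item[(b)] Let \(\nabla^2f\) be \(L_C\)-Lipschitz on \(\dom g\). Then \(\tau\le\bar\tau:=\max\{1,108L_C\}\) throughout, and every accepted step with \(\rho_\ell>t\) satisfies
\begin{equation}\label{eq:dec32}
\varphi(z_{\ell-1})-\varphi(z_\ell)\ge\frac1{324}\Bigl(\frac{\rho_\ell}{5\bar\tau}\Bigr)^{3/2}.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
(a) For \(j<J\) we have \(\tau T_j^2<Ls_j\le LT_j\) and \(s_j>t/(4L)\). Hence \(T_j<L/\tau\le L\), which bounds \(J\). The map \(y\mapsto P(y-\nabla f_x(y)/L)\) is \(2\)-Lipschitz, so \(s_{j+1}\le2s_j\). Thus
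\begin{equation}\label{eq:TJ}
T_J\le3T_{J-1}<3L/\tau\quad\text{if }J\ge2.
\end{equation}
When the smooth part has an \(L\)-Lipschitz gradient, a proximal gradient step with step size \(1/L\) and length \(s\) lowers the objective by at least \(Ls^2/2\)~\cite[Lemma~10.4]{B17}. Also, \(F_x(v_j)=(\nabla^2f(x)-LI)(y_j-y_{j-1})\). Therefore
\begin{equation}\label{eq:model}
f_x(y_J)+g(y_J)\le\varphi(x)-D,\qquad\|F_x(v_J)\|\le2Ls_J.
\end{equation}
The first step is a proximal gradient step for \(\varphi\) itself, so
\begin{equation}\label{eq:first}
\varphi(x)-\varphi(y_1)\ge Ls_1^2/2,\qquad\|F(v_1)\|\le2Ls_1.
\end{equation}
Thus a step with \(J=1\) is accepted, and~\eqref{eq:TJ} applies to every rejected point. Inequality~\eqref{eq:dec} follows from the acceptance test or, after a rejection, from~\eqref{eq:first}.

(b) If \(J\ge2\), then
\begin{equation}\label{eq:cubic}
D\ge\frac\tau2\sum_{j<J}T_j^2s_j\ge\frac\tau6T_{J-1}^3\ge\frac\tau{162}T_J^3 .
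\end{equation}
Suppose in addition that \(\tau\ge54L_C\). By~\eqref{eq:model}, \(\varphi(x)-\varphi(y_J)\ge D-L_CT_J^3/6\ge D/2\). Furthermore,
\(\|E_x(y_J)\|\le\frac92L_CT_{J-1}^2\le Ls_{J-1}\), so
\[
\|F(v_J)\|^2\le L^2(2s_J+s_{J-1})^2\le5L^2(s_J^2+s_{J-1}^2)\le10LD.
\]
The step is then accepted. This proves \(\tau\le\bar\tau\).

Now consider an accepted step with \(\rho_\ell>t\). The choice of \(J\) and~\eqref{eq:model} give \(\rho_\ell\le t/2+(2\tau+L_C/2)T_J^2\), whence \(\rho_\ell\le5\bar\tau T_J^2\). If \(J\ge2\), the decrease is at least \(D/2\ge T_J^3/324\) by~\eqref{eq:cubic}, and~\eqref{eq:dec32} follows. If \(J=1\), then \(t<\rho_\ell\le2Ls_1\), so the choice of \(J\) forces \(s_1\ge L/\tau\). By~\eqref{eq:first}, the decrease is at least \(\frac L2(L/\bar\tau)^{1/2}(\rho_\ell/(2L))^{3/2}=\rho_\ell^{3/2}/\sqrt{32\bar\tau}\), which again gives~\eqref{eq:dec32}.
\end{proof}

To follow a run, we define
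\[
b(r):=\frac1{4L}\sum_{m=0}^\infty2^{-m}r\,N(2^{-m}r)^{1/n},\qquad B_i:=\cB(u_i,b(r_i)).
\]
Condition~\eqref{eq:budget} implies \(b(r)=o(\sqrt r)\) as \(r\downarrow0\).

\begin{lemma}\label{lem:run}
In any run, \(B_i\) contains \(B_{i+1}\) and all the points \(u_i+\frac{r_i}{4L}a_j\) with \(j\le N(r_i)\). At the beginning of stage \(i\),
\begin{equation}\label{eq:inv}
\sigma\|p_i-\xi_i\|^2\le r_i,\qquad\|F_{\xi_i}(u_i)\|\le\tfrac98r_i .
\end{equation}
If a run has infinitely many stages, then it produces infinitely many iterates, and \(\{p_i\}\) converges to a stationary point.
\end{lemma}
\begin{proof}
For \(j\le N(r_i)\), Lemma~\ref{lem:basic}(c) gives \(\frac{r_i}{4L}\|a_j\|\le b(r_i)-b(r_{i+1})\). This proves the inclusions. The bounds~\eqref{eq:inv} are immediate for \(i=0\) and after a stage without an evaluation. After a stage with an evaluation, \(\xi_i=p_i\) and \(F_{\xi_i}(u_i)=F(u_i)=F_{\xi_{i-1}}(u_i)+E_{\xi_{i-1}}(p_i)\), whose norm is at most \(r_i+r_i/8\).

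In an infinite run the nested balls shrink to a point \(u^*\), and \(p_i\to P(u^*)\). By~\eqref{eq:inv},
\[
\|F(u_i)\|\le\tfrac98r_i+2L\|p_i-\xi_i\|\to0,
\]
so \(P(u^*)\in\cS\). Also \(\xi_i\to P(u^*)\). If there were only finitely many evaluations, the last iterate would equal \(P(u^*)\), and the method would have stopped there.
\end{proof}

Let \(\omega(x_0)\) denote the set of cluster points of the iterates.

\begin{theorem}\label{th:global}
Let Assumption~\ref{ass:basic} hold, and let \(\{x_k\}\) be generated by Algorithm~\ref{alg:main}. For \(\epsilon\in(0,1]\) with \(\epsilon\ge\epsilon_0\), let \(K(\epsilon)\) be the first index \(k\) with \(\|\cG(x_k)\|\le\epsilon\).
\begin{itemize}
\item[(a)] If the method does not stop, then \(\{x_k\}\) is infinite and bounded, and \(\omega(x_0)\subseteq\cS\). Either some run is infinite and \(\{x_k\}\) converges, or there are infinitely many cycles, \(\rho_\ell\to0\), and \(\omega(x_0)\) is the set of cluster points of \(\{z_\ell\}\).
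\item[(b)] We have \(K(\epsilon)\le2+80L\Delta\epsilon^{-2}\). Hence \(\min_{j\le k}\|\cG(x_j)\|=\mathcal{O}(k^{-1/2})\).
\item[(c)] If \(\nabla^2f\) is \(L_C\)-Lipschitz on \(\dom g\), then \(K(\epsilon)\le C\epsilon^{-3/2}\). Hence \(\min_{j\le k}\|\cG(x_j)\|=\mathcal{O}(k^{-2/3})\). For \(\epsilon_0=\epsilon\), the total number of proximal operations is at most \(C(\epsilon^{-2}+N(\epsilon/2)\epsilon^{-3/2})\). The constant \(C\) depends only on \(L\), \(L_C\) and \(\Delta\).
\end{itemize}
\end{theorem}
\begin{proof}
(a) Lemma~\ref{lem:run} covers the case of an infinite run. Otherwise there are infinitely many cycles. By~\eqref{eq:dec}, the points \(z_\ell\) stay in a compact level set and \(\|\cG(z_\ell)\|\le\rho_\ell\to0\). So their cluster points are stationary. The iterates of the run in cycle \(\ell\) lie within \(b(\rho_\ell)\to0\) of \(z_\ell\). A rejected point lies within \(3L/\tau\) of \(z_{\ell-1}\), and \(\tau\) doubles at each rejection. Hence \(\{x_k\}\) is bounded and has the same cluster points as \(\{z_\ell\}\).

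(b) Let \(\mathcal I\) be the set of cycles in which \(z_\ell\) is evaluated before index \(K(\epsilon)\). Then \(\rho_\ell>\epsilon\) for \(\ell\in\mathcal I\). An evaluation at a point \(p_i\) with \(r_i\le\epsilon/2\) either ends the run or gives \(\|\cG(p_i)\|\le\frac98r_i<\epsilon\). So the run of a cycle \(\ell\in\mathcal I\) contributes at most
\(\lceil\log_2(2\rho_\ell/\epsilon)\rceil\le2\rho_\ell/\epsilon\)
iterates up to index \(K(\epsilon)\). A descent step contributes at most two. Consequently,
\begin{equation}\label{eq:count}
K(\epsilon)\le2+4\sum_{\ell\in\mathcal I}\rho_\ell/\epsilon .
\end{equation}
Now use \(\rho_\ell/\epsilon\le(\rho_\ell/\epsilon)^2\) and sum~\eqref{eq:dec}.

(c) We split the sum in~\eqref{eq:count} into three parts. At most \(\log_2\bar\tau\) steps are rejected, and each has \(\rho_\ell\le\sqrt{20L\Delta}\). Over the cycles with \(\rho_\ell\le t\), the update of \(t\) gives \(\sum\rho_\ell\le2\). For the other cycles we use \(\rho_\ell/\epsilon\le(\rho_\ell/\epsilon)^{3/2}\) and sum~\eqref{eq:dec32}. Altogether, \(\sum_{\mathcal I}\rho_\ell/\epsilon=\mathcal{O}(\epsilon^{-3/2})\).

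Let \(\epsilon_0=\epsilon\). Then \(t>\epsilon/2\) in every descent step. A rejected step has \(J\le1+8L^2/\epsilon\), and an accepted step lowers \(\varphi\) by at least \(D/2\ge(J-1)\epsilon^2/(256L)\). So the descent steps use \(\mathcal{O}(\epsilon^{-2})\) proximal operations in total. The run of cycle \(\ell\) has at most \(2\rho_\ell/\epsilon\) stages, each using at most \(N(\epsilon/2)\) operations. The stopping test uses one operation per iterate.
\end{proof}

\begin{remark}
With \(N=N_1\), part (c) gives \(\mathcal{O}(\epsilon^{-3/2})\) evaluations and \(\mathcal{O}(\epsilon^{-2})\) proximal operations, with constants independent of \(n\). These global orders are not new. The first is that of cubic regularization~\cite{NP06,LPQ23}. Hamaguchi, Marumo and Takeda~\cite{HMT26} attain both at once and prove them optimal among dimension-free bounds. Theorem~\ref{th:local} will show that they are compatible with Q-quadratic convergence under~\eqref{eq:eb} with \(q=1\).
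\end{remark}

\subsection{Local convergence under metric subregularity}
The local analysis rests on the following assumption.

\begin{assumption}\label{ass:eb}
There are a point \(\bar x\in\omega(x_0)\), an exponent \(q\in(1/2,1]\), and constants \(\kappa,\delta,L_C>0\) such that, on \(U:=\B(\bar x,\delta)\cap\dom g\), the Hessian \(\nabla^2f\) is \(L_C\)-Lipschitz and \(\dist(x,\cS)\le\kappa\|\cG(x)\|^q\).
\end{assumption}

We choose the budget so that
\begin{equation}\label{eq:enough}
r^{n(1-q)}N(r)\to\infty\quad\text{as }r\downarrow0.
\end{equation}
The budget \(N_1\) satisfies~\eqref{eq:enough} for \(q=1\). The budget \(N_2\) satisfies it for every \(q>1/2\), so \(q\) need not be known. Put \(A:=80\kappa L+46\), and fix \(\bar r\in(0,1/2]\) such that
\begin{equation}\label{eq:rbar}
(Ar^{q-1})^n\le N(r)\quad\text{and}\quad b(r)^2\le r/(32L_C)\qquad\text{for all }r\in(0,\bar r].
\end{equation}
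Since \(U\) is convex, all \(\xi,y,y'\in U\) satisfy
\begin{align}
\|E_\xi(y)\|&\le\tfrac12L_C\|y-\xi\|^2,\label{eq:E1}\\
\|E_\xi(y)-E_\xi(y')\|&\le L_C\max\{\|y-\xi\|,\|y'-\xi\|\}\,\|y-y'\|.\label{eq:E2}
\end{align}
We call stage \(i\) of a run \emph{accurate} if \(\|E_{\xi_i}(P(u))\|\le r_i/4\) for all \(u\in B_i\). In such a stage the search succeeds with a short step.

\begin{lemma}\label{lem:search}
Let Assumption~\ref{ass:eb} and~\eqref{eq:enough} hold. If stage \(i\) is accurate, \(r_i\le\bar r\) and \(p_i\in U\), then its search succeeds within \((Ar_i^{q-1})^n\) trials, and \(\|u_{i+1}-u_i\|\le Ar_i^q/(4L)\).
\end{lemma}
\begin{proof}
By accuracy and~\eqref{eq:inv}, \(\|\cG(p_i)\|\le\|F(u_i)\|\le2r_i\le1\). The error bound at \(p_i\) and Lemma~\ref{lem:basic}(b) give a zero \(u^\circ\) of \(F\) with
\[
\|u^\circ-u_i\|\le2\kappa(2r_i)^q+2r_i/L\le(4\kappa+2/L)r_i^q .
\]
Put \(h=r_i/(4L)\), and take \(a_j\) within \(1/2\) of \((u^\circ-u_i)/h\). Then \(\|a_j\|\le(16\kappa L+8)r_i^{q-1}+1/2\), so \(5\|a_j\|+3\le Ar_i^{q-1}\). By Lemma~\ref{lem:basic}(c) and~\eqref{eq:rbar}, \(j\le(Ar_i^{q-1})^n\le N(r_i)\). Hence \(u=u_i+ha_j\) lies in \(B_i\), and
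\[
\|F_{\xi_i}(u)\|\le2L\|u-u^\circ\|+r_i/4\le Lh+r_i/4=r_{i+1}.
\]
The search therefore ends at an index at most \(j\). As the lattice is ordered by norm, the step has length at most \(h\|a_j\|\le Ar_i^q/(4L)\).
\end{proof}

\begin{lemma}\label{lem:capture}
Let Assumption~\ref{ass:eb} and~\eqref{eq:enough} hold. Suppose that \(\sigma\ge32L_C\), \(r_i\le\bar r\), \(\xi_i\in U\) and \(P(B_i)\subseteq U\). Then stage \(i\) is accurate, and the run does not return in this stage.
\end{lemma}
\begin{proof}
For \(u\in B_i\), \eqref{eq:inv} and~\eqref{eq:rbar} give \(\|P(u)-\xi_i\|\le b(r_i)+\sqrt{r_i/\sigma}\le2\sqrt{r_i/(32L_C)}\). By~\eqref{eq:E1}, \(\|E_{\xi_i}(P(u))\|\le r_i/16=r_{i+1}/8\). So the stage is accurate, the search succeeds by Lemma~\ref{lem:search}, and the test that follows an evaluation is passed.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:local}
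Let Assumption~\ref{ass:basic} hold, and let Algorithm~\ref{alg:main} be run with \(\epsilon_0=0\). Suppose that it does not stop at a stationary point, that Assumption~\ref{ass:eb} holds, and that the budget satisfies~\eqref{eq:enough}, as \(N_2\) always does. Then the whole sequence \(\{x_k\}\) converges to \(\bar x\), and there is \(C>0\) such that
\[
\|x_{k+1}-\bar x\|\le C\|x_k-\bar x\|^{2q}\quad\text{for all sufficiently large }k.
\]
\end{theorem}
\begin{proof}
We first show that some run is infinite. If not, Theorem~\ref{th:global}(a) provides a cycle \(\ell\) with
\[
\sigma_0+\ell\ge32L_C,\qquad\rho_\ell\le\bar r,\qquad\|z_\ell-\bar x\|+b(\rho_\ell)<\delta .
\]
In its run, \(P(B_0)\subseteq U\), and \(P(B_0)\) contains every \(\xi_i\) and every \(P(B_i)\). By Lemma~\ref{lem:capture} the run never returns, a contradiction. So there is an infinite run. By Lemma~\ref{lem:run} the iterates converge, and their limit must be \(\bar x\). In this run, \(\xi_i\in U\) and \(P(B_i)\subseteq U\) for all large \(i\).

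Next we show that all late stages of this run are accurate. Its parameter \(\sigma\) may be smaller than \(32L_C\), so Lemma~\ref{lem:capture} is not available, and we use the test at the next evaluation instead. Given a large \(i\), let \(m\ge i\) be the first stage that contains an evaluation. It exists by Lemma~\ref{lem:run}. Then \(\xi_m=\xi_i\), and since the run does not return,
\[
\|E_{\xi_i}(p_{m+1})\|\le r_{m+1}/8\le r_i/16 .
\]
For \(u\in B_i\), both \(P(u)\) and \(p_{m+1}\) lie within \(b(r_i)\) of \(p_i\). By~\eqref{eq:inv} and~\eqref{eq:E2},
\[
\|E_{\xi_i}(P(u))\|\le\frac{r_i}{16}+2L_C\,b(r_i)\Bigl(b(r_i)+\sqrt{r_i/\sigma}\Bigr)=\frac{r_i}{16}+o(r_i).
\]
So stage \(i\) is accurate for all large \(i\).

Lemma~\ref{lem:search} and the inequality \(\sum_{m\ge0}2^{-mq}<4\) now give, for large \(i\),
\begin{equation}\label{eq:tail}
\|p_i-\bar x\|\le\sum_{m\ge i}\|u_{m+1}-u_m\|\le\frac ALr_i^q .
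\end{equation}
Let \(k\) be large, let \(x_{k+1}\) be produced as \(p_i\), and put \(d_k=x_{k+1}-x_k\). Then \(\xi_{i-1}=x_k\), and the evaluation rule says that \(r_i\le\sigma\|d_k\|^2\). Hence
\begin{equation}\label{eq:dk}
\|x_{k+1}-\bar x\|\le(A\sigma^q/L)\|d_k\|^{2q}.
\end{equation}
Since \(2q>1\) and \(d_k\to0\), the right-hand side is eventually at most \(\|d_k\|/2\). The triangle inequality then gives \(\|d_k\|\le2\|x_k-\bar x\|\). Substituting this into~\eqref{eq:dk} proves the theorem with \(C=4A\sigma^q/L\).
\end{proof}

\begin{remark}\label{rem:scope}
We add two comments on the hypotheses.
\begin{itemize}
\item[(i)] Condition~\eqref{eq:eb} with \(q>1\), as assumed in~\cite{Z24}, implies~\eqref{eq:eb} with \(q=1\), so Theorem~\ref{th:local} covers it. In fact \(\|\cG(x)\|\le(2+L)\dist(x,\cS)\), so \(q>1\) forces every point of \(\dom g\) near \(\bar x\) to be stationary. This degeneracy was pointed out in~\cite{LW26}.
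\item[(ii)] Subregularity does not imply the additional hypotheses recalled in Section~\ref{intro}. Let \(Z=\{0,1,\frac12,\frac13,\dots\}\), \(\varphi(x)=\int_0^{|x|}\dist(s,Z)\,ds\), \(f(x)=-x^2\), and \(g=\varphi-f\). Then \(g\) is convex and \(|\varphi'(x)|=\dist(x,\cS)\), so~\eqref{eq:eb} holds with \(q=1\) by~\eqref{eq:smoothg} below. The Hessian of \(f\) is negative everywhere. Stationary points with positive values accumulate at the minimizer \(0\), so no KL inequality holds there. Nor is \(\varphi'\) semismooth at \(0\), because \(\varphi'(x)=\mathcal{O}(x^2)\) while \(|\varphi''|=1\) almost everywhere.
\end{itemize}
\end{remark}

\section{The cost of the method when the constants are known}\label{sec:known}
We now bound the total work uniformly over a class of problems. For \(q\in[1/2,1]\) and \(\Lambda\ge1\), let \(\cP(n,q,\Lambda)\) consist of the problems on \(\R^n\) that satisfy Assumption~\ref{ass:basic} with \(x_0=0\) and \(L=\Lambda\), have \(\Delta\le\Lambda\), have a \(\Lambda\)-Lipschitz Hessian on \(\dom g\), and satisfy
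\[
\dist(x,\cS)\le\Lambda\|\cG(x)\|^q\quad\text{whenever }x\in\dom g\text{ and }\|\cG(x)\|\le1 .
\]

\begin{theorem}\label{th:upper}
Let \(q\in(1/2,1]\) and \(\epsilon\in(0,1/4]\). Run Algorithm~\ref{alg:main} with \(L=\Lambda\), \(\sigma_0=32\Lambda\), \(\epsilon_0=\epsilon\), and a budget satisfying~\eqref{eq:enough}. On every problem in \(\cP(n,q,\Lambda)\), it stops after at most
\(\log_{2q}\log(1/\epsilon)+C\)
evaluations. The number of proximal operations and values of \(g\) that it uses is at most
\[
C\log(1/\epsilon)\quad\text{if }q=1,\qquad C\epsilon^{-n(1-q)}\quad\text{if }q<1 .
\]
The constant \(C\) depends only on \(n\), \(q\), \(\Lambda\) and \(N\).
\end{theorem}
\begin{proof}
The proof of Lemma~\ref{lem:search} uses the error bound only at a point with residual at most \(1\). So Lemmas~\ref{lem:search} and~\ref{lem:capture} hold with \(U=\dom g\) and \(\kappa=L_C=\Lambda\), and \(\bar r\) depends only on \(n,q,\Lambda,N\). Hence every stage with \(r_i\le\bar r\) is accurate, and no run returns in such a stage.

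It follows that \(\rho_\ell>\bar r\) in every cycle but the last. By~\eqref{eq:dec}, there are at most \(1+20\Lambda^2/\bar r^2\) cycles, so \(\sigma\) is bounded. Every descent step has \(t>\bar r/2\), and so \(J\le1+8\Lambda^2/\bar r\). Every run has at most \(1+\log_2(1/\bar r)\) stages with \(r_i>\bar r\), each with at most \(N(\bar r)\) trials. All of this work is bounded by a constant.

The remaining stages belong to the last run and have \(\epsilon/2<r_i\le\bar r\). By Lemma~\ref{lem:search}, each uses at most \((Ar_i^{q-1})^n+1\) proximal operations, including the stopping test. Summing over the geometric sequence \(r_i\) gives the second claim.

Let \(p_i\) and \(p_m\) be consecutive iterates of this run with \(\epsilon/2<r_m<r_i\le\bar r\). Summing the steps as in~\eqref{eq:tail}, we obtain
\[
r_m\le\sigma\|p_m-p_i\|^2\le\sigma(A/L)^2r_i^{2q}.
\]
With \(M=\max\{1,\sigma(A/L)^2\}^{1/(2q-1)}\), this gives \(Mr_m\le(Mr_i)^{2q}\). Since also \(r_m\le r_i/2\), a bounded number of evaluations brings \(Mr_i\) below \(1/e\). After \(k\) further evaluations, the level \(r_m\) is at most \(\max\{\exp(-(2q)^k),\epsilon/2\}\). The method stops at the latest when this level reaches \(\epsilon/2\), which proves the first claim.
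\end{proof}

\section{Lower bounds}\label{sec:lower}
This section shows that Theorems~\ref{th:local} and~\ref{th:upper} are sharp. We consider deterministic methods that know \(n,q,\Lambda\) and may make two kinds of calls. An \emph{\(f\)-call} returns \(f\), \(\nabla f\) and \(\nabla^2f\) at a chosen point. A \emph{\(g\)-call} returns either the value \(g(y)\) at a chosen point \(y\), or the exact solution
\begin{equation}\label{eq:gcall}
y=\arg\min_x\{g(x)+v^\top x+\tfrac12x^\top Hx\}
\end{equation}
for a chosen vector \(v\) and matrix \(H\succ0\). In both cases \(y\) is the \emph{point} of the call. Problem~\eqref{eq:gcall} includes proximal operations and all strongly convex proximal Newton subproblems.

The proofs use resisting oracles~\cite{NY83}. Hiding stationary points where a method has not looked is also a familiar device in nonsmooth lower bounds; see, e.g.,~\cite{KS21}. The additional requirement here is that every instance satisfy a uniform error bound.

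In this section \(C,C_1,C_2,\Lambda_0\) denote absolute constants, and \(C\) may change from line to line. Fix a smooth radial function \(\chi:\R^n\to[0,1]\), with a profile independent of \(n\), such that \(\chi=1\) on \(\cB(0,1/2)\), \(\chi=0\) outside \(\B(0,1)\), and \(\|\nabla\chi\|\le4\). Its derivatives up to order three have operator norm at most \(C\). In all our examples \(g\) has a \(C\)-Lipschitz gradient. The identity \(\cG(x)=\nabla f(x)+\nabla g(x-\cG(x))\) then yields
\begin{equation}\label{eq:smoothg}
\|\nabla\varphi(x)\|\le(1+C)\|\cG(x)\| .
\end{equation}

\subsection{The order of convergence}

\begin{theorem}\label{th:order}
Let \(n\ge1\), \(q\in[1/2,1]\) and \(\Lambda\ge\Lambda_0\). There is a convex function \(g\) with the following property. For every deterministic method, even one that knows \(g\), there is \(f\) such that the problem belongs to \(\cP(n,q,\Lambda)\), has a unique stationary point \(x^*\), and the points \(x_0,x_1,\dots\) of the \(f\)-calls satisfy
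\[
\|x_k-x^*\|\ge\exp\Bigl(-C\sum_{j=0}^k(2q)^j\Bigr)\quad\text{for all }k.
\]
\end{theorem}
\begin{proof}
It suffices to treat \(n=1\). For larger \(n\), apply the construction to the first coordinate, and add to \(g\) half the squared norm of the others.

Let \(\mathcal C\subset[0,1]\) be the middle-third Cantor set. Define \(g\) by \(g(0)=g'(0)=0\) and
\[
g''(x)=\min\{1,\dist(x,\mathcal C)\}^{1/q-1},
\]
where \(g''\equiv1\) if \(q=1\). Put \(\mu(s)=\min\{s^{1/q},s\}\) and \(C_1=2\cdot54^2\). We claim that
\begin{equation}\label{eq:cantor}
\mu(|x-z|)/C_1\le|g'(x)-g'(z)|\le|x-z|^{1/q}\qquad(z\in\mathcal C,\ x\in\R).
\end{equation}
The upper bound follows from \(\dist(\cdot,\mathcal C)\le|\cdot-z|\). For the lower bound, an interval of length \(s\le1\) contains a triadic interval of length at least \(s/6\), whose open middle third misses \(\mathcal C\). Its middle ninth has length at least \(s/54\) and distance at least \(s/54\) from \(\mathcal C\). So the integral of \(g''\) over the original interval is at least \((s/54)^{1/q}\). An interval of length \(s>1\) contains \(\lfloor s\rfloor\ge s/2\) nonoverlapping unit intervals. This proves~\eqref{eq:cantor}.

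Set \(\theta=1/(40C_1)\), \(R_0=1\), \(R_{k+1}=\theta R_k^{2q}/6\), and \(c_0=0\). Suppose that \(c_k\in\mathcal C\) has been chosen and the method asks for \(x_k\). Changing one ternary digit of \(c_k\) gives a point \(c'\in\mathcal C\) with \(2R_{k+1}<|c'-c_k|\le6R_{k+1}\). Choose \(c_{k+1}\in\{c_k,c'\}\) with \(|x_k-c_{k+1}|>R_{k+1}\). If the method makes only finitely many calls, continue with arbitrary points \(x_k\). Define
\[
f(x)=-\sum_{k\ge0}\beta_k(x-c_k)\chi\Bigl(\frac{x-c_k}{R_k}\Bigr),\qquad\beta_k=g'(c_{k+1})-g'(c_k).
\]
Since \(|c_{k+1}-c_k|\le\theta R_k\), we have \(\cB(c_{k+1},R_{k+1})\subset\B(c_k,R_k/2)\). So the terms with index above \(k\) vanish near \(x_k\). The answer at \(x_k\) thus depends only on \(c_0,\dots,c_{k+1}\), and the construction is consistent. The limit \(x^*=\lim c_k\) satisfies \(|x^*-c_k|\le R_k/4\). Hence \(|x_k-x^*|\ge R_{k+1}/2\), which is the claimed estimate.

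It remains to check membership in the class. By~\eqref{eq:cantor}, \(|\beta_k|\le\theta R_k^2\). The second and third derivatives of the \(k\)th term are bounded by \(CR_k\) and \(C\), and are supported in the disjoint sets \(\{R_k/2\le|x-c_k|\le R_k\}\). So the series converges in \(C^2\), and \(f'\) and \(f''\) are \(C\)-Lipschitz.

For \(x\ne x^*\), let \(k\) be the first index with \(|x-c_k|\ge R_k/2\). The derivatives at \(x\) of the earlier terms of \(f\) sum to \(-g'(c_k)\), and the later terms vanish near \(x\). The derivative of the \(k\)th term has modulus at most \(5\theta R_k^2\le\mu(R_k/2)/(2C_1)\). Therefore
\[
|\varphi'(x)|\ge\mu(|x-c_k|)/(2C_1)\ge\mu(|x-x^*|)/C,
\]
where we used \(|x-x^*|\le\frac32|x-c_k|\). The function \(f\) has compact support and \(g\) is coercive, so \(\varphi\) has a minimizer, which must be \(x^*\). With~\eqref{eq:smoothg}, the last display gives the error bound. Finally, \(\Delta\le C\) because \(|x^*|\le1\) and \(\varphi'\) is \(C\)-Lipschitz.
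\end{proof}

\begin{remark}
For \(q>1/2\), Theorem~\ref{th:order} excludes every order above \(2q\). Treating the output as one more \(f\)-call, it also shows that residual \(\epsilon\) requires \(\log_{2q}\log(1/\epsilon)-\mathcal{O}(1)\) evaluations. This matches Theorem~\ref{th:upper} up to an additive constant. For \(q=1/2\), and hence for all smaller exponents, it excludes superlinear convergence.
\end{remark}

\subsection{The cost of the subproblems}
We need a distance-like function whose center can be moved without changing earlier answers. From now on, \(R_k=16^{-k}\).

\begin{lemma}\label{lem:move}
Let \(M\ge1\), and let \(c_0=0,c_1,\dots,c_M\in\R^n\) satisfy \(\|c_{k+1}-c_k\|\le R_k/8\). For \(m\le M\), put
\[
\Psi_m(x)=x-\sum_{k<m}\chi\Bigl(\frac{x-c_k}{R_k}\Bigr)(c_{k+1}-c_k),\qquad\nu_m(x)=\|\Psi_m(x)\| .
\]
\begin{itemize}
\item[(a)] We have \(\cB(c_{k+1},R_{k+1})\subset\B(c_k,R_k/2)\). Moreover, \(\nu_M=\nu_m\) outside \(\cB(c_m,R_m)\), and \(\nu_M(x)=\|x-c_M\|\) on \(\B(c_{M-1},R_{M-1}/2)\).
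\item[(b)] For \(x\ne c_M\), both \(\nu_M(x)/\|x-c_M\|\) and \(\|\nabla\nu_M(x)\|\) lie in \([1/2,3/2]\), and \(\|D^j\nu_M(x)\|\le C\|x-c_M\|^{1-j}\) for \(j=2,3\).
\end{itemize}
\end{lemma}
\begin{proof}
The inclusion follows from \(1/8+1/16<1/2\), and it implies the rest of (a). The derivatives of the \(k\)th summand are supported in the annulus \(R_k/2\le\|x-c_k\|\le R_k\). These annuli are disjoint, and \(\|x-c_M\|\le2R_k\) on the \(k\)th one. Thus \(\|D\Psi_M-I\|\le1/2\), and \(\|D^j\Psi_M(x)\|\le C\|x-c_M\|^{1-j}\) for \(j=2,3\). Since \(\Psi_M(c_M)=0\), part (b) follows from the mean value inequality and the chain rule.
\end{proof}

\begin{theorem}\label{th:cost}
Let \(n\ge1\), \(q\in(1/2,1]\) and \(\Lambda\ge\Lambda_0\), and let \(\epsilon>0\) be sufficiently small in terms of \(q\) and \(\Lambda\). Suppose that, on every problem in \(\cP(n,q,\Lambda)\), a deterministic method outputs a point with \(\|\cG(x)\|\le\epsilon\) after at most \(K_f\) \(f\)-calls and \(K_g\) \(g\)-calls.
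\begin{itemize}
\item[(a)] Whatever the value of \(K_f\), we have \(K_g\ge\frac14\log_2(1/\epsilon)-C\).
\item[(b)] If \(K_f\le\frac{2q-1}{10}\log_2(1/\epsilon)\), then \(K_g+1\ge(\Lambda/C)^n\,\epsilon^{-n(1-q)}\).
\end{itemize}
\end{theorem}
\begin{proof}
By truncating the method, we may assume that it respects both limits and gives an output whatever answers it receives. Let \(e_1\) be the first coordinate vector.

(a) We use \(\varphi=\frac12\nu_M^2\), \(f=-\frac\lambda2\|\cdot\|^2\) and \(g=\varphi-f\). By Lemma~\ref{lem:move}, \(\nabla\varphi\) is \(C\)-Lipschitz and \(\|\nabla\varphi(x)\|\ge\frac14\|x-c_M\|\). Also \(\varphi(0)\le C\). So for a large absolute constant \(\lambda>1\), the function \(g\) is convex and the problem lies in the class.

Suppose that \(c_0,\dots,c_k\) have been chosen and the method makes a \(g\)-call. Consider the candidates \(c^\pm=c_k\pm R_ke_1/8\) for \(c_{k+1}\). They are \(4R_{k+1}\) apart. Let \(y^\pm\) be the points of the call for the two resulting functions \(g\) with \(M=k+1\). We claim that \(\|y^\pm-c^\pm\|>R_{k+1}\) for at least one sign. Otherwise \(\|y^+-y^-\|\ge2R_{k+1}\), which is impossible for a value call. For a call~\eqref{eq:gcall}, Lemma~\ref{lem:move}(a) would give
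\[
y^\pm-c^\pm+(\lambda I+H)y^\pm+v=0 .
\]
Subtracting yields \(\lambda\|y^+-y^-\|\le2R_{k+1}\), again a contradiction.

We choose such a sign and answer accordingly. Later choices do not change \(g\) near the point of the call, so by convexity the answer remains correct. The output is treated as one more value call. The final problem has \(M\le K_g+1\), and the output is at distance more than \(R_M\) from \(c_M\). By~\eqref{eq:smoothg}, \(\epsilon\ge16^{-K_g-1}/C\).

(b) Let \(\lambda\) and \(C_2\ge1\) be absolute constants specified below, and put
\[
\gamma=2C_2\epsilon\le1,\qquad d=(\Lambda/\Lambda_0)\gamma^q\ge\gamma .
\]
It suffices to derive a contradiction from \(K_g+1<(d/\gamma)^n\). For small \(\epsilon\), the bound on \(K_f\) gives
\begin{equation}\label{eq:room}
R_{K_f}\ge\epsilon^{\frac45(q-\frac12)}\ge8(\Lambda/\Lambda_0)\gamma^{q-\frac12}=8(d/\gamma)\sqrt\gamma .
\end{equation}

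\emph{The answers.} Every \(g\)-call is answered as if \(g=\frac\lambda2\|\cdot\|^2\). At the \(f\)-call with point \(x_k\), \(k=0,1,\dots\), we choose \(c_{k+1}=c_k\pm R_ke_1/8\) with \(\|x_k-c_{k+1}\|>R_{k+1}\), and answer as if \(f=\gamma\nu_{k+1}-\frac\lambda2\|\cdot\|^2\). Let \(K\le K_f\) be the number of \(f\)-calls made. Let \(Y\) consist of the output and the points of the \(g\)-calls, so that \(|Y|<(d/\gamma)^n\). We now build a problem that agrees with these answers.

\emph{The function \(f\).} By~\eqref{eq:room} and a comparison of volumes, the closed balls of radius \(\sqrt\gamma\) about \(Y\) do not cover \(\B(c_K,R_K/8)\). Take an uncovered point \(x^*=c_{K+1}\), and write \(\nu=\nu_{K+1}\). The ball \(B^*=\cB(x^*,\sqrt\gamma)\) misses \(Y\) and lies in \(\B(c_K,R_K/2)\), where \(\nu(x)=\|x-x^*\|\). Define
\[
\tilde h(x)=\Bigl(1-\chi\Bigl(\frac{x-x^*}{\sqrt\gamma}\Bigr)\Bigr)\gamma\nu(x),\qquad f=\tilde h-\frac\lambda2\|\cdot\|^2 .
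\]
The function \(\tilde h\) vanishes on \(\B(x^*,\sqrt\gamma/2)\). Lemma~\ref{lem:move}(b) therefore gives \(\|D^2\tilde h\|\le C\sqrt\gamma\) and \(\|D^3\tilde h\|\le C\). For \(k<K\), the point \(x_k\) lies outside \(\cB(c_{k+1},R_{k+1})\supset B^*\). By Lemma~\ref{lem:move}(a), all the \(f\)-calls were answered correctly.

\emph{The function \(\varphi\).} Put
\[
h(x)=\begin{cases}\frac12(\|x-x^*\|^2+\gamma^2),&\|x-x^*\|\le\gamma,\\ \gamma\nu(x),&\text{otherwise.}\end{cases}
\]
Then \(h=\tilde h\) outside \(B^*\). Its gradient is \(C\)-Lipschitz, has norm at most \(3\gamma/2\), and has norm at least \(\gamma/2\) outside \(\B(x^*,\gamma)\).

To obtain the error bound we insert further stationary points away from \(Y\). Take a maximal \(4d\)-separated subset of \(\R^n\). Within distance \(d\) of each of its points, choose a point \(z\) with \(\cB(z,\gamma)\cap Y=\emptyset\). This is possible by volume, since \(|Y|\gamma^n<d^n\). Discard the points with \(\|z-x^*\|<2\gamma\), and call the remaining set \(Z\). The balls \(\B(z,\gamma)\), \(z\in Z\cup\{x^*\}\), are pairwise disjoint, and
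\begin{equation}\label{eq:dense}
\dist(x,Z\cup\{x^*\})\le5d+2\gamma\le7d\quad\text{for all }x.
\end{equation}
On \(\B(z,\gamma)\) with \(z\in Z\), define
\[
\Phi(x)=z+(2s-s^2)(x-z),\qquad s=\|x-z\|/\gamma,
\]
and let \(\Phi(x)=x\) elsewhere. The map \(\Phi\) sends each of these balls into itself. There its Jacobian is symmetric, with radial eigenvalue \(4s-3s^2\) and tangential eigenvalue \(2s-s^2\). Both lie in \([s,4/3]\) and equal \(1\) at \(s=1\). Thus \(\Phi\) is \(C^1\), and \(D\Phi\) is \((C/\gamma)\)-Lipschitz.

Set \(\varphi=h\circ\Phi\). Since \(\nabla\varphi(x)=D\Phi(x)\nabla h(\Phi(x))\) and \(\|\nabla h\|\le3\gamma/2\), the gradient of \(\varphi\) is \(C\)-Lipschitz. The same formula shows that \(\cS=Z\cup\{x^*\}\) and
\begin{equation}\label{eq:slope}
\|\nabla\varphi(x)\|\ge\tfrac12\min\{\gamma,\dist(x,\cS)\}.
\end{equation}
Also, \(\varphi\) is nonnegative and coercive, and \(\varphi(0)\le C\).

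\emph{The function \(g\).} Put \(g=\varphi-f=(\varphi-\tilde h)+\frac\lambda2\|\cdot\|^2\). The bound on the Lipschitz constant of \(\nabla(\varphi-\tilde h)\) is absolute and does not involve \(\lambda\), \(C_2\) or \(\Lambda_0\). We fix \(\lambda\) above this bound, so that \(g\) is convex. Near each point of \(Y\) we have \(\varphi=h=\tilde h\), and hence \(g=\frac\lambda2\|\cdot\|^2\). By convexity, all the \(g\)-calls were answered correctly.

By~\eqref{eq:smoothg} and~\eqref{eq:slope}, we can fix the absolute constant \(C_2\) so that
\[
\min\{\gamma,\dist(x,\cS)\}\le C_2\|\cG(x)\|\quad\text{for all }x .
\]
If \(\dist(x,\cS)\le\gamma\), then \(\dist(x,\cS)\le\dist(x,\cS)^q\le C_2\|\cG(x)\|^q\). Otherwise \(\gamma\le C_2\|\cG(x)\|\), and~\eqref{eq:dense} gives \(\dist(x,\cS)\le7C_2(\Lambda/\Lambda_0)\|\cG(x)\|^q\). So the problem lies in \(\cP(n,q,\Lambda)\) when \(\Lambda_0\) is a large enough absolute constant. The output belongs to \(Y\), so its distance from \(\cS\) is at least \(\gamma\). Its residual is therefore at least \(\gamma/C_2=2\epsilon\), a contradiction.
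\end{proof}

\begin{remark}
Theorem~\ref{th:cost} has three consequences.
\begin{itemize}
\item[(i)] A method that accesses \(g\) through a bounded number of values and strongly convex subproblems per iteration needs \(\Omega(\log(1/\epsilon))\) iterations on \(\cP(n,q,\Lambda)\), even for \(n=q=1\). Changing the shift of the Hessian or the accuracy criterion cannot remove this bound.
\item[(ii)] For fixed \(n,q,\Lambda\), the numbers of proximal operations in Theorem~\ref{th:upper} are optimal up to a constant factor among deterministic methods with \(o(\log(1/\epsilon))\) evaluations.
\item[(iii)] For \(q=1\), such methods need at least \((\Lambda/C)^n-1\) calls to \(g\). So exponential dependence on the dimension cannot be avoided when \(\Lambda\) is large.
\end{itemize}
\end{remark}

\section{Conclusions}\label{sec:con}
For nonconvex composite problems with a locally Lipschitz Hessian, metric \(q\)-subregularity at one cluster point suffices for a globally convergent proximal Newton method to attain Q-order \(2q\) when \(q\in(1/2,1]\). For deterministic methods the order and the threshold are optimal. So is the dependence of the subproblem cost on the accuracy, among methods with \(o(\log(1/\epsilon))\) evaluations. These are oracle complexity results. The lattice search is not meant for large problems, and we report no numerical experiments. By Theorem~\ref{th:cost}, a deterministic method with a comparable evaluation count and cheaper subproblems must use more than subregularity, for instance the structure of \(g\). We leave open whether the lower bounds extend to randomized methods.

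\end{document}
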